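# How Much Noise Can FastAnchorWords Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The FastAnchorWords algorithm of Arora et al. selects $K$ anchor words greedily and then revisits each choice in a cleanup phase. Its guarantee requires noise $\epsilon\lesssim\gamma^3/K$, where $\gamma$ measures how far the anchors are from being linearly dependent. We determine how far this condition can be relaxed. For every fixed $K\ge3$ the algorithm tolerates noise of order $\gamma^{4/3}$ and no more, however often the cleanup is repeated. For general $K$, the smallest admissible $\gamma$ is

$$K\epsilon+\epsilon^{3/4}\bigl(2-\epsilon^{1/(2K)}\bigr)^{K/2}$$

up to a factor polylogarithmic in $1/\epsilon$, and up to a constant when $K$ is bounded or $K\ge\ln^2(1/\epsilon)$. Thus the cleanup improves noise tolerance when there are few topics, and the improvement fades at an explicit rate as topics are added. Exchanging two anchors at a time restores a linear dependence on $\gamma$.

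## 1 Introduction

In a separable topic model, every topic has an *anchor word* that no other topic uses. The normalized rows of the word co-occurrence matrix then lie in a simplex whose vertices are the anchors. A finite corpus gives only a noisy copy of these rows, so learning the model begins with finding the vertices of a perturbed simplex.

The first provable methods for this step used linear programming (Arora, Ge, Kannan and Moitra, 2012; Arora, Ge and Moitra, 2012). Arora et al. (2013) replaced them with FastAnchorWords, which builds a simplex of large volume greedily and then reconsiders its vertices one at a time. Their analysis needs the noise to be cubic in the robustness $\gamma$ of the simplex, whereas convex programs tolerate noise linear in $\gamma$. It is natural to ask how much of this loss belongs to the algorithm and how much to its analysis.

That analysis first shows that the greedy phase is already nearly correct, and uses the cleanup only to reduce the error. Accordingly, Barbarino and Gillis (2024) describe the cleanup as improving the error bound but not the bound on the noise. No argument of this kind can go beyond $\epsilon\approx\gamma^2$, where the greedy phase starts to select midpoints of edges.

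We prove three results. First, we construct instances on which the algorithm ends at the three edge midpoints of a triangle and stays there. Three topics suffice when $\epsilon\approx\gamma^{4/3}$. With more topics, a construction based on Kahan's matrix sets the same trap with less noise. Second, we show that these instances are essentially the worst possible: with somewhat less noise, one cleanup pass succeeds, even if the greedy phase has selected words that are far from being anchors. Third, we show that the trap disappears when two points may be exchanged together.

## 2 Background

We use the deterministic perturbation model of Arora et al. (2013, Section 4).

**Definition 2.1.** An *instance with noise $\epsilon$* consists of vertices $v_1,\dots,v_K$ in the Euclidean unit ball and a finite set of data points. Each data point has the form
$$x=\sum_i\lambda_i(x)v_i+n(x),\qquad \|n(x)\|\le\epsilon,$$
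where the *weights* $\lambda(x)$ form a probability vector. For every $i$, some data point has $\lambda_i(x)=1$. The instance is *$\gamma$-robust* if each vertex is at distance at least $\gamma$ from the span of the others.

**Definition 2.2.** A set of $K$ data points *$\delta$-covers* the vertices if, for every $i$, one of them has $\lambda_i\ge1-\delta$.

The algorithm sees only the data points and $K$.

> **FastAnchorWords.**
> *Greedy phase:* for $t=1,\dots,K$, let $x_t$ be a data point farthest from $\operatorname{span}(x_1,\dots,x_{t-1})$.
> *Cleanup pass:* for $t=1,\dots,K$, replace $x_t$ by a data point farthest from the span of the other $K-1$ current points.

We omit the initial random projection, whose target dimension exceeds the dimension of all our examples. We write $P_t$ for the projection orthogonal to the first $t$ greedy points. The *pivots* $\Delta_t=\|P_{t-1}x_t\|$ are nonincreasing.

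**Theorem 2.3** (Arora et al., 2013, Theorem 4.3). *If $20K\epsilon<\gamma^3$, the output $O(\epsilon/\gamma)$-covers the vertices.*

That paper defines robustness by distance to the *convex hull* of the other vertices, but its proof uses distance to their span. The stronger reading is necessary. The four vertices $\frac12(s,t,1,st\epsilon)$, $s,t=\pm1$, are each at distance at least $1/\sqrt2$ from the convex hull of the others. Observe them with the last coordinate set to zero, and observe their centroid at $(0,0,\frac12,\epsilon)$. The algorithm returns four linearly independent points, so it includes the centroid and misses a vertex, however small $\epsilon$ is.

## 3 A Barrier for the Cleanup Phase

Define
$$G(K,\epsilon)=\epsilon^{3/4}\bigl(2-\epsilon^{1/(2K)}\bigr)^{K/2}.$$
With $\kappa=1-\epsilon^{1/(2K)}$ we have $\sqrt\epsilon=(1-\kappa)^K$, and so
$$G(K,\epsilon)^2=\epsilon^{3/2}(1+\kappa)^K=\epsilon\,(1-\kappa^2)^K. \tag{1}$$
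In particular $\epsilon^{3/4}\le G\le\epsilon^{1/2}$.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge3$ and $0<\epsilon\le\min(1/100,1/K)$, there is a $c_0(K\epsilon+G(K,\epsilon))$-robust instance with noise $\epsilon$ and at most $K+5$ data points on which FastAnchorWords fails. Specifically, after any number of cleanup passes and with any tie-breaking, some vertex has weight at most $1/2$ in every selected point.*

The theorem follows from three constructions, each of which fails in this sense. The first contains the main idea.

**Lemma 3.2.** *For every $K\ge3$ there is a failing instance with robustness $\Omega(\epsilon^{3/4})$.*

**Proof:** Put $\delta=\epsilon^{1/2}$ and $\gamma=\epsilon^{3/4}$. Take three corners of a box,
$$v_1=(1,\delta,-\gamma),\qquad v_2=(1,-\delta,\gamma),\qquad v_3=(-1,\delta,\gamma).$$
Their dual basis is $\frac12(1,\delta^{-1},0)$, $\frac12(1,0,\gamma^{-1})$, $\frac12(0,\delta^{-1},\gamma^{-1})$. These vectors have norm at most $1/\gamma$, so the vertices are $\gamma$-robust.

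The midpoints of the three edges lie on the coordinate axes. Observe the vertices exactly, and observe the midpoints at
$$(1+\epsilon,0,0),\qquad(0,\delta+\epsilon,0),\qquad(0,0,\gamma+\epsilon).$$
Since $(1+\epsilon)^2>1+\delta^2+\gamma^2$ and $(\delta+\epsilon)^2>\delta^2+\gamma^2$, the greedy phase selects the midpoints in this order. Each is the unique farthest point from the coordinate plane spanned by the other two, so the cleanup changes nothing.

Halve all points to fit in the unit ball. For $K>3$, add $K-3$ orthonormal vertices in new coordinates. These do not affect the choices among the original points. ∎

With more topics, we can pass a small perturbation through a long chain of greedy steps, each of which amplifies it by a factor of about $1+\kappa$ while shrinking the pivot by only $\sqrt{1-\kappa^2}$.

**Lemma 3.3.** *For every $K\ge12$ there is a failing instance with robustness $\Omega(G(K,\epsilon))$.*

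Finally, the perturbations of all $K$ vertices can combine to flatten the simplex.

**Lemma 3.4.** *For every $K\ge3$ there is a failing instance with robustness $\Omega(K\epsilon)$.*

Both lemmas are proved in Appendix A. Since $G=O(\epsilon^{3/4})$ for $K\le11$, choosing the most robust available instance proves Theorem 3.1.

## 4 A Matching Guarantee for a Single Pass

The greedy phase alone needs $\gamma\gtrsim\sqrt\epsilon$: given the vertices $(1,\pm\sqrt\epsilon)$, it prefers their midpoint observed at $(1+\epsilon,0)$. Part (b) of the next theorem shows that the cleanup repairs such mistakes almost all the way to the barrier.

**Theorem 4.1.** *There is an absolute constant $C$ such that the greedy phase followed by one or more cleanup passes $(40\epsilon/\gamma)$-covers the vertices whenever*
$$\text{(a)}\quad\gamma\ge C(K\epsilon+\sqrt\epsilon)\qquad\text{or}\qquad\text{(b)}\quad\gamma\ge CK^{3/2}\,G(K,\epsilon).$$

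Let $\gamma^*(K,\epsilon)$ be the supremum of the robustness of instances on which the algorithm can fail to $\frac14$-cover the vertices, and put $L=\ln(1/\epsilon)$. Since $\kappa\le L/(2K)$, equation (1) gives $G^2\ge\frac34\epsilon$ when $K\ge L^2$. Using (a) for these $K$ and (b) for the rest, we obtain
$$c_0(K\epsilon+G)\ \le\ \gamma^*(K,\epsilon)\ \le\ O\bigl(\min(K,L^2)^{3/2}\bigr)\,(K\epsilon+G)$$
throughout the range of Theorem 3.1. The main regimes, as $\epsilon\to0$, are as follows.

| Number of topics | Threshold $\gamma^*(K,\epsilon)$ |
|---|---|
| fixed $K\ge3$ | $\Theta(\epsilon^{3/4})$ |
| $3\le K=o(L)$ | $\epsilon^{3/4+o(1)}$ |
| $K\sim\alpha L$ | $\epsilon^{\,3/4-(\alpha/2)\ln(2-e^{-1/(2\alpha)})+o(1)}$ |
| $L^2\le K\le1/\epsilon$ | $\Theta(\sqrt\epsilon+K\epsilon)$ |

Here is the intuition for the exponent $3/4$ when $K$ is fixed. A greedy step with pivot $\Delta$ can select a mixture only of vertices whose projections are within about $\sqrt{\epsilon\Delta}$ of each other. While these projections remain about $\gamma$ apart, this requires $\Delta\gtrsim\gamma^2/\epsilon$. After such a step, the vertices involved are within about $\sqrt\epsilon$ of the selected span. Hence, if $\sqrt\epsilon\ll\gamma^2/\epsilon$, no vertex takes a substantial part in two mixtures. Later steps select all but one vertex of each mixture, and the cleanup finds the remaining one.

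For large $K$, the danger is that the remaining vertex has a tiny weight in its mixture. We control this weight with a bound that holds for greedy selection from any set of points.

**Lemma 4.2.** *Let $\Lambda$ be a nonempty set of at most $K$ greedy steps, with first step $s_0$ and pivots in $[\Delta_-,\Delta_+]$, where $\Delta_->0$. Suppose that $b_s\ge0$, $\mu>0$ and a vector $u$ satisfy*
$$P_{s_0-1}\Bigl(u+\sum_{s\in\Lambda}b_sx_s\Bigr)=0,\qquad\|P_{s-1}u\|\le\mu\Delta_s\quad(s\in\Lambda).$$
*Then*
$$\mu+\sum_{s\in\Lambda}b_s\le4\mu\Bigl(1+\sqrt{1-\bigl(\Delta_-/(2\Delta_+)\bigr)^{2/K}}\Bigr)^K.$$

Lemma 4.2 and Theorem 4.1 are proved in Appendix B.

The term $G$ comes from exchanging only one point at a time. Define the *volume* of $K$ points to be that of the parallelepiped they span. The following result is proved in Appendix C.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds when $\gamma\ge CK^3\epsilon$. Suppose that $K$ linearly independent data points admit no exchange of one or two points that increases their volume by a factor greater than $1+1/(CK^2)$. Then one cleanup pass from these points $(40\epsilon/\gamma)$-covers the vertices. Such a set is reached from the greedy output in $O(K^3\log(2K/\gamma))$ exchanges.*

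**Related work.** The greedy phase is QR factorization with column pivoting (Businger and Golub, 1965), also called the successive projection algorithm. It is usually analyzed through the least singular value $\sigma$ of the vertex matrix, which satisfies $\gamma/\sqrt K\le\sigma\le\gamma$. Gillis and Vavasis (2014) require $\epsilon\lesssim\sigma^3/\sqrt K$, and the condition of Jin et al. (2024) is also cubic. Inequality (4) below is the strong convexity argument of Gillis and Vavasis.

The closest work is that of Barbarino and Gillis (2024). They prove that the *error* bounds for the greedy phase and two preconditioned variants are tight, and they obtain a quadratic noise condition for two vertices. They read FastAnchorWords with affine hulls, for which their quadratic condition extends to three vertices. We follow the linear spans of the original pseudocode.

Our barrier concerns this algorithm. Linear noise tolerance is attained by linear programming in the $\ell_1$ model (Arora, Ge and Moitra, 2012) and by semidefinite preconditioning (Gillis and Vavasis, 2015; Gillis and Ma, 2015).

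Increasing volume by single exchanges also underlies N-FINDR (Winter, 1999) and strong rank-revealing QR (Gu and Eisenstat, 1996). The chain in Lemma 3.3 is the matrix of Kahan (1966) with varying angles. Lemma 4.2 refines the classical $2^K$ bound on coefficient growth under pivoting (see Higham, 1990) by taking the range of the pivots into account.

## 5 Conclusions

The cubic noise condition for FastAnchorWords can be improved to the exponent $4/3$ for a fixed number of topics, and no further. The exponent moves to $2$ as the number of topics grows past $\ln(1/\epsilon)$, and extra cleanup passes never change it. Our bounds leave a factor of at most $O(\ln^3(1/\epsilon))$ undetermined for intermediate $K$. They concern worst-case perturbations, and whether sampling noise in a corpus can produce the same trap remains open.

## Appendix A. Proof for the Lower Bound

### A.1 Proof of Lemma 3.4

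Let $e_0,\dots,e_K$ be orthonormal, let $\bar e$ be the mean of $e_1,\dots,e_K$, and put $v_i=\frac12(e_i-\bar e)+\epsilon e_0$. The dual vectors $2(e_i-\bar e)+e_0/(K\epsilon)$ have norm at most $\sqrt5/(K\epsilon)$, so the robustness is at least $K\epsilon/\sqrt5$.

Observe the vertices without their $e_0$ coordinate, and observe the centroid $\epsilon e_0$ exactly. The data span $K$ dimensions, so the selected points are always linearly independent. The observed vertices sum to zero, so one of them is omitted. Its weight in each selected point is at most $1/K$. ∎

### A.2 Proof of Lemma 3.3

We construct an instance with norms at most $2$ and noise at most $2\epsilon$. Halving it gives the lemma.

**The chain.** Let $k=K-4\ge8$ and $\delta=\sqrt\epsilon$. In this proof only, $\kappa=1-\epsilon^{1/(2k)}$. Put
$$\kappa_0=0.9,\qquad\kappa_j=\max\Bigl(\kappa,\frac1{k+2-j}\Bigr)\quad(1\le j\le k).$$
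For $0\le j\le k+1$ define
$$h_j=\prod_{l<j}\sqrt{1-\kappa_l^2},\qquad B_j=\prod_{l=j}^k(1+\kappa_l).$$
Set $h=h_{k+1}$, $\beta_{k+1}=1$, and $\beta_j=\kappa_jB_{j+1}$ for $j\le k$. Then $B_j=\sum_{l\ge j}\beta_l$.

Since $1/\kappa_j\le1+1/\kappa_{j+1}$, we have $\beta_0\ge\dots\ge\beta_k\ge\frac12$. Hence
$$\beta_l/B_j\le2/(l-j+1)\qquad(j\le l\le k+1). \tag{2}$$
In particular $\beta_0=0.9B_1>4$. We also have $h^2\le0.19$ and
$$\frac{h^2}{\beta_0}=\frac{0.19}{0.9}\prod_{j=1}^k(1-\kappa_j)\le\frac\delta4,\qquad h^2\ge0.19\,(1-\kappa^2)^k\prod_{i\ge2}(1-i^{-2})\ge0.09\,(1-\kappa^2)^k.$$
By (1), $\delta h\ge0.3\,G(k,\epsilon)\ge0.075\,G(K,\epsilon)$.

Let $f_1,f_2,q_0,\dots,q_{k+1}$ be an orthonormal basis of $\mathbb R^K$, and write $g=q_{k+1}$. The Kahan vectors are
$$y_j=h_jq_j-\sum_{l<j}\kappa_lh_lq_l\qquad(0\le j\le k+1).$$
For $l\le j$, the projection of $y_j$ orthogonal to $q_0,\dots,q_{l-1}$ has norm $h_l$. Comparing coefficients gives
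$$\sum_j\beta_jy_j=hg,\qquad\sum_{l>j}\beta_l(y_j-y_l)=B_jh_jq_j-hg\quad(j\le k). \tag{3}$$

**The vertices.** The $K$ vertices are
$$u_0=f_1+\delta\Bigl(q_0-\frac h{\beta_0}g\Bigr),\qquad u_j=f_1+\delta y_j\quad(1\le j\le k+1),$$
$$b=f_2+\delta\bigl((1-h^2)q_0+hg\bigr),\qquad a=2f_2-b.$$
Write $c=u_{k+1}$. By (3), $f_1=\sum_j\pi_ju_j$, where $\pi_j=\beta_j/B_0$ is a probability vector with largest entry $\pi_0=9/19$.

**Robustness.** Let $\phi$ be a linear functional whose absolute values on the vertices sum to at most $1$. Then $|\phi(f_1)|,|\phi(f_2)|\le1$. Put $t_j=\delta h_j\phi(q_j)$. The equations
$$t_0-t_{k+1}/\beta_0=\phi(u_0-f_1),\qquad(1-h^2)t_0+t_{k+1}=\phi(b-f_2)$$
give $|t_0|,|t_{k+1}|=O(1)$. For $1\le j\le k$, (3) gives
$$t_j=\frac{t_{k+1}}{B_j}+\frac{B_{j+1}}{B_j}\phi(u_j)-\sum_{l>j}\frac{\beta_l}{B_j}\phi(u_l).$$
By (2), each of the three terms has $\ell_2$ norm $O(1)$ as a sequence in $j$. Since $h_j\ge h$, we get $\|\phi\|=O(1/(\delta h))$. The vertices therefore form a basis. Applying the bound to the dual basis shows that the robustness is $\Omega(\delta h)=\Omega(G(K,\epsilon))$.

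**The data.** Put $w=1/(1+\beta_0)<1/5$ and $\zeta=2wh^2$, so that $\zeta\le\min(0.38w,\delta/2)$. The data are the vertices, the point $o=(1+2\epsilon)f_1$, the three points
$$m_{ab}=(1+\epsilon)\tfrac{a+b}2,\qquad m_{ac}=(1+\epsilon)\tfrac{a+c}2,\qquad m_{bc}=(1+\epsilon)\tfrac{b+c}2,$$
and
$$\begin{aligned}z&=(1-w)\bigl[u_0+\zeta(u_0-f_1)\bigr]+w\bigl[b+\zeta(b-f_2)\bigr]\\&=(1-w)f_1+wf_2+\delta(1+\zeta)(1-wh^2)\,q_0.\end{aligned}$$
The point $z$ is within $\zeta\delta\le\epsilon/2$ of $(1-w)u_0+wb$, so the noise is at most $2\epsilon$ throughout.

To break ties, multiply the observed copy of $u_j$, for $1\le j\le k$, by $1+(k+1-j)\xi$ with a sufficiently small $\xi>0$. All other comparisons below are strict, so we ignore $\xi$ in them.

**The greedy phase** selects $o,m_{ab},z,u_1,\dots,u_k,m_{bc}$, in this order.

*Step 1.* The vertex $u_0$ has norm at most $1+0.51\epsilon$, and the other vertices have norm at most $1+\epsilon/2$. Hence $o$ is the longest data point.

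*Step 2.* Orthogonally to $f_1$, the point $m_{ab}$ has norm $1+\epsilon$, the points $a,b$ have norm at most $1+\epsilon/2$, and all others have norm below $1$.

From now on we measure projected norms in units of $\delta$.

*Step 3.* The norm of $z$ is $(1+2wh^2)(1-wh^2)\ge1+wh^2/2$. The norm of $u_0$ is at most $1+h^2/(2\beta_0^2)$, which is smaller because $\beta_0^2>1+\beta_0$. The other vertices have norm at most $1$. The projections of $a$ and $b$ have inner product $\pm(0.9-1.9h^2)$ with that of $c$. So $m_{ac}$ and $m_{bc}$ have norm at most $1.01\sqrt{0.95}<1$. Thus $z$ is selected, which adds $q_0$ to the span.

*Step $j+3$, for $1\le j\le k$.* The current span is that of $f_1,f_2,q_0,\dots,q_{j-1}$. The points $u_j,\dots,u_{k+1}$ have norm $h_j$. The points $a,b,u_0$ have norm at most $h$, and $h\le\frac{\sqrt3}2h_j$ because $\kappa_k\ge\frac12$. The two remaining midpoints have norm at most $1.01(h+h_j)/2<h_j$. So $u_j$ is selected, which adds $q_j$.

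*Step $K$.* Only the direction $g$ remains. The coordinates of $a,b,c,u_0$ along it are $-h,h,h,-h/\beta_0$. Those of $m_{ac}$ and $m_{bc}$ are $0$ and $(1+\epsilon)h$. So $m_{bc}$ is selected.

**The cleanup.** Given a basis of $\mathbb R^K$, the distance from the span of all basis vectors but one is proportional to the absolute value of the corresponding coordinate. Consider the basis
$$\mathcal B=(m_{ac},m_{ab},u_0,u_1,\dots,u_k,m_{bc}).$$
The five data points outside it have the following coordinates.

- Each of $a,b,c$ has coordinates $\pm1/(1+\epsilon)$ on the three midpoints and zero elsewhere.
- Every coordinate of $o$ has absolute value at most $1.02\cdot\frac9{19}<\frac12$.
- The $u_0$-coordinate of $z$ is $(1-w)(1+\zeta(1-\pi_0))\in[0.8,1)$. Its other coordinates have absolute value at most $w+\zeta<0.3$.

All are below $1$ in absolute value, so a cleanup pass leaves $\mathcal B$ unchanged.

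Let $\mathcal B'$ be the basis obtained from $\mathcal B$ by replacing $u_0$ with $z$. In $\mathcal B'$, the coordinates of $a,b,c$ are as before. The midpoint coordinates of $u_0$ have absolute value at most $0.3/0.8<\frac12$, and those of $o$ at most $1.02(\pi_0/2+\pi_{k+1})<1$.

Deleting $o$ from the greedy output leaves the same points as deleting $m_{ac}$ from $\mathcal B'$. The first pass therefore replaces $o$ by $m_{ac}$ and then keeps $m_{ab}$. Next, deleting $z$ leaves $\mathcal B\setminus\{u_0\}$, so $z$ is replaced by $u_0$. The selection is now $\mathcal B$ and never changes again. At every stage, $a$ has weight at most $\frac12$ in each selected point. ∎

## Appendix B. Proof for the Upper Bound

### B.1 Proof of Lemma 4.2

List $\Lambda$ as $s_1<\dots<s_k$. Write $y_j=x_{s_j}$, $a_j=b_{s_j}$ and $Q_j=P_{s_j-1}$, and put $y_{k+1}=u/\mu$ and $a_{k+1}=\mu$. Define
$$M_j=\sum_{l\ge j}a_l\quad(j\le k+1),\qquad E_j=\sum_{l\ge j}a_l\|Q_jy_l\|^2\quad(j\le k).$$

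Fix $j\le k$, and let $\Delta=\Delta_{s_j}$ and $q=Q_jy_j/\Delta$. Every $\|Q_jy_l\|$ is at most $\Delta$, so $E_j\le M_j\Delta^2$. From $\sum_{l\ge j}a_lQ_jy_l=0$ we get
$$a_j\Delta=-\sum_{l>j}a_l\langle q,y_l\rangle.$$
It follows that $\kappa_j:=a_j/M_{j+1}\le1$. By Cauchy–Schwarz, it also follows that $\sum_{l>j}a_l\langle q,y_l\rangle^2\ge a_j^2\Delta^2/M_{j+1}$. Thus $M_j=(1+\kappa_j)M_{j+1}$ and, for $j<k$,
$$E_{j+1}\le E_j-a_j\Delta^2-\frac{a_j^2\Delta^2}{M_{j+1}}=E_j-\kappa_jM_j\Delta^2\le(1-\kappa_j)E_j.$$

We may assume $M_1>4\mu$. Let $p\le k$ be the last index with $M_p\ge2\mu$. Then $M_p<4\mu$ and $E_p\ge(M_p-\mu)\Delta_-^2\ge\mu\Delta_-^2$. With $Y=(M_1/(4\mu))^{1/K}$ and $r=(\Delta_-/(2\Delta_+))^{2/K}$, we obtain
$$\prod_{j<p}(1+\kappa_j)\ge Y^K,\qquad\prod_{j<p}(1-\kappa_j)\ge\frac{\mu\Delta_-^2}{M_1\Delta_+^2}=(r/Y)^K.$$
Pad both products with ones to $K$ factors, apply the AM–GM inequality to each, and add. This gives $Y+r/Y\le2$, so $Y\le1+\sqrt{1-r}$. ∎

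### B.2 Normalization

Under the hypotheses of Theorems 4.1 and 4.3 we have $K\epsilon\le\gamma/C$. Throughout, $C$ is sufficiently large.

Robustness means that $\|\sum_iz_iv_i\|\ge\gamma\|z\|_\infty$ for all $z$. Replacing each vertex by an observed copy therefore leaves robustness at least $\gamma-K\epsilon\ge\gamma/2$, with noise $2\epsilon$ and the same weights. Now halve all points and rename $\gamma/4$ as $\gamma$. We may then assume that **the vertices are data points and all data points have norm at most $1$**. It suffices to obtain a $(10\epsilon/\gamma)$-cover.

Let $P$ be an orthogonal projection and let $x$ be a data point maximizing $\|Px\|=\Delta$. Since $\|Pv_i\|\le\Delta$, expanding the squares gives
$$\sum_i\lambda_i(x)\|P(v_i-x)\|^2\le2\langle Pn(x),Px\rangle\le2\epsilon\Delta. \tag{4}$$

Let $W$ be the matrix with columns $v_i$, and let $v_i^*$ be the dual basis of their span, so that $\|v_i^*\|\le1/\gamma$. Define
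$$\phi_f=\sum_if_iv_i^*,\qquad|y|=\min\{\|z\|_1+K\|n\|/\gamma:\ y=Wz+n\}.$$
Then $\|\phi_f\|\le\|f\|_1/\gamma$, and the norm $|\cdot|$ satisfies
$$|\langle\phi_f,y\rangle|\le\|f\|_\infty|y|,\qquad\text{and}\qquad\|Py\|\le5\Delta|y|\ \text{ if }\Delta\ge\gamma/(5K). \tag{5}$$

### B.3 Selection from a span of disjoint mixtures

A *block system* is a family of *generators* $W\pi_t+r_t$. The $\pi_t$ are probability vectors on pairwise disjoint sets $T_t\subseteq\{1,\dots,K\}$, called *blocks*, and the errors satisfy
$$|r_t|\le\tfrac1{100}\quad\text{for each }t,\qquad\sum_t|\langle v_j^*,r_t\rangle|\le\tfrac12\quad\text{for each }j.$$
We call the last quantities *column sums*. An index $a$ is *free* if $\pi_t(a)\le\frac34$ for all $t$.

**Lemma B.1.** *Let $P$ project orthogonally to the generators of a block system with fewer than $K$ blocks, and let the data point $x$ maximize $\|Px\|=\Delta$. Put $\omega=\gamma/K$. If all blocks are singletons, one may instead take $\omega=\gamma$. Then:*

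1. *$\Delta\ge\omega/5$, and the weight of $x$ on non-free indices is at most $10\epsilon/\omega$.*
2. *If $\epsilon\Delta\le\omega^2/200$, there is a free index $a$ with*
$$\|Pv_a\|\ge\Delta/2,\qquad\|P(v_j-x)\|\ge\omega/10\ \ (j\ne a),\qquad1-\lambda_a(x)\le200\epsilon\Delta/\omega^2. \tag{6}$$

**Proof:** Each block contains at most one non-free index, so a free index exists. Let $a$ be any free index. If $a$ is in no block, let $f=e_a$. If $a\in T_t$, let
$$f=e_a-\frac{\pi_t(a)}{1-\pi_t(a)}\mathbf 1_{T_t\setminus\{a\}}.$$
In both cases $\|f\|_\infty\le3$ and $f$ is orthogonal to every $\pi_t$.

Define the linear map $Nf=\sum_t\langle\phi_f,r_t\rangle\mathbf 1_{T_t}$. Its operator norm on $\ell_\infty$ is at most $1/100$. If the blocks are singletons, its operator norm on $\ell_1$ is at most $1/2$. Hence $f'=(I+N)^{-1}f$ satisfies $\|f'-f\|_\infty<1/20$ and $\|\phi_{f'}\|\le4/\omega$. Moreover,
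$$\langle\phi_{f'},W\pi_t+r_t\rangle=\pi_t\cdot(f'+Nf')=0\quad\text{for all }t.$$
Since $f'_a\ge0.95$ and $f'_j\le0.05$ for $j\ne a$, testing against $\phi_{f'}$ gives
$$\|Pv_a\|\ge\omega/5,\qquad\|P(v_a-v_j)\|\ge\omega/5\quad(j\ne a). \tag{7}$$
In particular $\Delta\ge\omega/5$.

If $j\in T_t$ is not free, then $P(W\pi_t+r_t)=0$ and (5) give $\frac34\|Pv_j\|\le\Delta/4+\Delta/20$. Thus $\|Pv_j\|\le0.4\Delta$. If $x$ has weight $p$ on non-free indices, then $\Delta\le(1-0.6p)\Delta+\epsilon$. This proves part 1.

For part 2, (4) provides an index $a$ with $\|P(v_a-x)\|\le\omega/10\le\Delta/2$. Then $\|Pv_a\|\ge\Delta/2$, so $a$ is free. The second inequality in (6) follows from (7), and the third then follows from (4). ∎

**Lemma B.2.** *Suppose that $\tilde x_t=v_{i(t)}+r_t$, $1\le t\le K$, is a block system of singletons with column sums at most $\frac14$. Suppose also that $\operatorname{span}(x_t,\dots,x_K)=\operatorname{span}(\tilde x_t,\dots,\tilde x_K)$ for each $t$. Then a cleanup pass replaces each $x_t$ by a point with weight at least $1-10\epsilon/\gamma$ on $v_{i(t)}$. The same holds for all later passes.*

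**Proof:** Assume the claim for the first $t-1$ replacements. Each differs from its vertex by an error $r$ with $|r|\le(20+K)\epsilon/\gamma\le1/100$ and $|\langle v_j^*,r\rangle|\le11\epsilon/\gamma$. Since $11K\epsilon/\gamma\le\frac14$, these points and $\tilde x_{t+1},\dots,\tilde x_K$ form a block system of $K-1$ singletons. It spans the subspace used at step $t$, and its only free index is $i(t)$. Apply Lemma B.1(1) with $\omega=\gamma$. At the end of the pass, the new points themselves satisfy the hypotheses of the lemma. ∎

### B.4 Proof of Theorem 4.1

We show that the greedy output satisfies the hypotheses of Lemma B.2.

Put $\omega=\gamma$ in case (a) and $\omega=\gamma/K$ in case (b). In both cases $K\epsilon/\omega=O(1/C)$. In case (b) this holds because $K^2\epsilon=(K^{3/2}\epsilon^{3/4})^{4/3}$ and $\gamma\le1$. Let
$$\theta=10^{-5},\qquad\tau=\theta\omega^2/\epsilon.$$
Call step $t$ *early* if $\Delta_t>\tau$, and *late* otherwise. The early steps are $1,\dots,m$ for some $m\ge0$. In case (a) we have $\tau\ge1$, so $m=0$.

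We prove the following statement by induction on $n=m,\dots,K$.

> $(\mathrm I_n)$ Each late step $s\le n$ has $\Delta_s\ge\omega/5$ and satisfies (6) with $P=P_{s-1}$, $x=x_s$ and an index $a=i(s)$. These indices are distinct.

The statement $(\mathrm I_m)$ is empty. Assuming $(\mathrm I_n)$, we construct a block system with $n$ blocks that has the same span as $x_1,\dots,x_n$.

**Late steps.** A late step $s\le n$ gets the block $\{i(s)\}$ and the generator $x_s$. Its error $r_s=x_s-v_{i(s)}$ satisfies
$$|r_s|\le400\epsilon\Delta_s/\omega^2+K\epsilon/\gamma\le1/100. \tag{8}$$

To bound the column sum at $j$, consider the steps with $i(s)\ne j$ and put $D_s=\|P_{s-1}(v_j-x_s)\|\ge\omega/10$. By (4), $\lambda_j(x_s)\le2\epsilon\Delta_s/D_s^2$. There are two kinds of such steps.

- If $D_s\ge\Delta_s/4$, this weight is at most $160\epsilon/\omega$.
- If $s<s'$ are two steps with $D_s<\Delta_s/4$ and $D_{s'}<\Delta_{s'}/4$, then $3D_{s'}<\frac34\Delta_{s'}\le\|P_{s'-1}v_j\|\le D_s$. Summing a geometric series, all steps of this kind contribute at most $2\epsilon\tau\cdot\frac98\cdot100/\omega^2=225\theta$.

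A step with $i(s)=j$ contributes at most $200\theta$, and the noise contributes at most $K\epsilon/\gamma$ in total. The late steps therefore contribute at most $425\theta+161K\epsilon/\omega\le1/100$ to each column sum.

**Early steps.** If there are any, we are in case (b) and $\tau<1$. Put
$$\kappa=1-\epsilon^{1/(2K)},\qquad A=(1+\kappa)^K,\qquad\eta=\epsilon^{3/2}/\omega^2.$$
Hypothesis (b) says that $KA\eta=O(1/C^2)$. From $\tau<1$ we get $K\epsilon/\gamma=\epsilon/\omega\le\eta/\sqrt\theta$.

For early $t$, define the pairwise disjoint sets
$$S_t=\{j:\ \|P_{t-1}v_j\|>\tau/2\ge\|P_tv_j\|\}.$$
If $j\notin S_t$, then
$$\|P_{t-1}(v_j-x_t)\|\ge\max\bigl(\|P_tv_j\|,\ \Delta_t-\|P_{t-1}v_j\|\bigr)\ge\tau/2.$$
By (4), the weight of $x_t$ outside $S_t$ is at most $8\epsilon/\tau^2=8\eta^2/\theta^2\le\frac14$.

Fix $t$. Let $\Lambda_t$ be the set of late steps $s\le n$ with $i(s)\in S_t$, and put
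$$b_s=\lambda_{i(s)}(x_t),\qquad T_t=S_t\setminus\{i(s):s\in\Lambda_t\},\qquad\mu_t=\sum_{j\in T_t}\lambda_j(x_t).$$
For $s\in\Lambda_t$ we have $\Delta_s\le2\|P_{s-1}v_{i(s)}\|\le2\|P_{t-1}(v_{i(s)}-x_t)\|$. So (4) and Cauchy–Schwarz give
$$\sum_{s\in\Lambda_t}b_s\Delta_s^2\le8\epsilon,\qquad\sum_{s\in\Lambda_t}b_s\Delta_s\le\sqrt{8\epsilon}. \tag{9}$$

Subtract these late points from $x_t$:
$$u:=x_t-\sum_{s\in\Lambda_t}b_sx_s=\sum_{j\in T_t}\lambda_j(x_t)v_j+g_t,$$
where
$$g_t=\sum_{j\notin S_t}\lambda_j(x_t)v_j+n(x_t)-\sum_{s\in\Lambda_t}b_sr_s.$$
By (8) and (9),
$$|g_t|\le8\eta^2/\theta^2+2\epsilon/\omega+400\sqrt8\,\eta\le C_1\eta,$$
where the absolute constant $C_1$ does not depend on $C$.

We claim that $\mu_t\ge1/(10A)$. Let $\Lambda=\{s\in\Lambda_t:\Delta_s^2\le32\epsilon\}$, which is a final segment of $\Lambda_t$. By (9), the other steps of $\Lambda_t$ carry weight at most $\frac14$. Hence
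$$\mu_t+\sum_{s\in\Lambda}b_s\ge\tfrac12.$$
This proves the claim if $\Lambda$ is empty.

Otherwise, apply Lemma 4.2 with $\mu=\mu_t+5C_1\eta$, $\Delta_-=\omega/5$ and $\Delta_+=\sqrt{32\epsilon}$. Its first hypothesis holds because $u+\sum_{s\in\Lambda}b_sx_s$ is a combination of points selected before the first step of $\Lambda$. Its second follows from (5). Also,
$$\Bigl(\frac{\Delta_-}{2\Delta_+}\Bigr)^2=\frac{\sqrt\epsilon}{3200\,\eta}\ge\sqrt\epsilon\,A=(1-\kappa^2)^K.$$
The lemma therefore gives $\frac12\le4\mu A$. So $\mu_t\ge1/(8A)-5C_1\eta\ge1/(10A)$, as claimed.

In particular $T_t$ is nonempty. Give step $t$ the block $T_t$ and the generator $u/\mu_t$. Its error satisfies $|g_t/\mu_t|\le10C_1A\eta\le1/(100K)$. By (5), the early steps together contribute at most $1/100$ to each column sum.

**Completing the induction.** We now have a block system with $n$ blocks and column sums at most $1/50$. In case (a), all its blocks are singletons. The generator of each step is a nonzero multiple of the point selected at that step plus a combination of later points. So the system has the same span as $x_1,\dots,x_n$.

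If $n<K$, step $n+1$ is late, and hence $\epsilon\Delta_{n+1}\le\omega^2/200$. Lemma B.1 supplies a free index $i(n+1)$. It differs from the earlier indices $i(s)$, which are not free. This proves $(\mathrm I_{n+1})$.

At $n=K$ there are $K$ disjoint nonempty blocks, so all are singletons. The triangular form of the generators gives the span condition of Lemma B.2, and that lemma completes the proof. ∎

## Appendix C. Proof for Pair Exchanges

We prove Theorem 4.3, using the normalization of Section B.2. Put $\theta=1/(400K)$ and $\nu=\theta^2/10$. For large $C$, no exchange of one or two of the points $x_1,\dots,x_K$ increases their volume by a factor greater than $1+\nu$.

Every subspace of dimension below $K$ is orthogonal to some $\phi_f\ne0$. Some vertex is therefore at distance at least $\|f\|_\infty/\|\phi_f\|\ge\gamma/K$ from it. In particular, the greedy output has volume at least $(\gamma/K)^K$. All volumes are at most $1$, which gives the bound on the number of exchanges.

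Let $x_t^*$ be the dual basis of $x_1,\dots,x_K$ in their span, and put $X_{at}=\langle x_t^*,v_a\rangle$. By the preceding paragraph and optimality under single exchanges, $\|x_t^*\|\le2K/\gamma$. Hence $\epsilon\|x_t^*\|\le\nu$, and
$$\Bigl|\sum_a\lambda_a(x_t)X_{as}-\mathbf 1_{s=t}\Bigr|\le\nu. \tag{10}$$
Orthogonal projection does not increase volume. Optimality under single and pair exchanges therefore gives, for $s\ne t$,
$$|X_{at}|\le1+\nu,\qquad X_{bt}X_{as}-X_{bs}X_{at}\le1+\nu. \tag{11}$$

Suppose that some index $a$ has weight at least $\theta$ in both $x_s$ and $x_t$, with $s\neq t$. The sum $\sum_b\lambda_b(x_s)(1+\nu-X_{bs})$ has nonnegative terms and is at most $2\nu$. So $X_{as}\ge1-2\nu/\theta$.

Average the second inequality of (11) over $b$ with weights $\lambda_b(x_t)$. Its left side vanishes for $b=a$, so (10) gives
$$1-2\nu/\theta-4\nu\le(1+\nu)(1-\theta).$$
This is false for $\nu=\theta^2/10$.

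The $K$ sets $\{a:\lambda_a(x_t)\ge\theta\}$ are thus disjoint. They are nonempty, so they are distinct singletons $\{i(t)\}$. The errors $x_t-v_{i(t)}$ have $|\cdot|$-norms and column sums at most $2K\theta+K\epsilon/\gamma\le1/100$. Lemma B.2 now applies with $\tilde x_t=x_t$. ∎
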